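# Viscosity Approximation with Cesàro Means for Nonexpansive Nonself-Mappings in Hadamard Spaces: Convergence and Sharp Rates under Error Bounds

Claude

*Autonomous unpublished manuscript*

Let $T$ be a nonexpansive nonself-mapping with a fixed point, defined on a closed convex subset of a Hadamard space. We study Wangkeeree's three viscosity schemes, with barycenters of iterates up to order $m_n$ in place of Cesàro means. The original schemes are the Hilbert space case with $m_n=n$. We prove strong convergence, with error estimates, under the original conditions on the parameters $t_n,\alpha_n$ and for arbitrary $m_n\ge1$. Under an error bound with concave modulus $\omega$, the worst-case squared error has exact order $t_n+\omega(t_n/m_n)$ for the implicit scheme. It has exact order $\alpha_n+\omega(\alpha_n/m_n)$ for the explicit schemes, provided that the parameters are monotone and vary slowly. For $m_n=n$ and a Hölder error bound with exponent $\gamma$, the best worst-case error of the explicit schemes, over all parameter sequences, has order $n^{-\min\{1/2,\gamma\}}$. In terms of evaluations of $T$, this order is optimal among deterministic methods if and only if $\gamma\le1/2$.

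## 1. Introduction

In what follows, $(X,d)$ is a Hadamard space, that is, a complete CAT(0) space. Every real Hilbert space is an example. We write $tp\oplus(1-t)q$ for the point of the geodesic $[p,q]$ at distance $(1-t)d(p,q)$ from $p$. The arithmetic mean of finitely many numbers is denoted by $\operatorname{av}$. The *barycenter* $\operatorname{bar}_j p_j$ of finitely many points is the unique minimizer of $x\mapsto\operatorname{av}_j d^2(x,p_j)$. In a Hilbert space it is their arithmetic mean.

Let $C\subseteq X$ be closed and convex, with metric projection $P$. Let $T:C\to X$ be nonexpansive, and assume that $F=\{x\in C:Tx=x\}$ is nonempty. Let $f:C\to C$ be a contraction with coefficient $\rho\in[0,1)$. The set $F$ is closed and convex, so exactly one point $z$ satisfies $z=P_Ff(z)$. In a Hilbert space, $z$ is the solution in $F$ of
$$\langle (I-f)z,\,x-z\rangle\ge0,\qquad x\in F .$$

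Take integers $m_n\ge1$, numbers $t_n\in(0,1)$ and $\alpha_n\in[0,1]$, and a point $y_1\in C$. We consider the implicit scheme
$$x_n=t_nf(x_n)\oplus(1-t_n)\operatorname*{bar}_{1\le j\le m_n}(PT)^jx_n, \tag{1.1}$$
which is well defined by the contraction principle, and the two explicit schemes
$$y_{n+1}=\alpha_nf(y_n)\oplus(1-\alpha_n)\operatorname*{bar}_{0\le j\le m_n}(PT)^jy_n, \tag{1.2}$$
$$y_{n+1}=\operatorname*{bar}_{0\le j\le m_n}P\big(\alpha_nf(y_n)\oplus(1-\alpha_n)(TP)^jy_n\big). \tag{1.3}$$

For constant $f$, the explicit schemes go back to Shimizu and Takahashi [2] and to Matsushita and Kuroiwa [3]. Using the viscosity method of Moudafi [4] and Xu [5], Wangkeeree obtained the following result.

**Theorem 1.1** [1, Theorems 3.1–3.3]. *Let $X$ be a Hilbert space and $m_n=n$. If $t_n\to0$, then (1.1) converges strongly to $z$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then so do (1.2) and (1.3).*

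Schemes of this kind have also been treated in uniformly convex Banach spaces under assumptions on the duality mapping [6–8]. Those results are qualitative. In Hadamard spaces, convergence is known for the corresponding schemes without means [9–11], and Kohlenbach and Leuştean [12] gave rates of metastability for Halpern's iteration. Khatibzadeh and Pouladi [13] proved a mean ergodic theorem for barycenters under an additional four-point condition. We need no such condition.

Most known rates for Halpern and viscosity iterations concern the residual $d(y_n,Ty_n)$; see [14, 15]. For the distance to the limit, the closest result we know is due to Barros, Guigues, Behling, and Santos [16]. They consider Halpern's iteration in Euclidean space for quasi-nonexpansive operators with a decrease property. Under a Hölder error bound with exponent $\gamma$ and regular step sizes, they obtain the rate $O(\alpha_n^{\gamma/(4-2\gamma)})$. We know of no earlier rate of convergence for (1.1)–(1.3).

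This paper has three aims.

1. We prove Theorem 1.1 in every Hadamard space and for arbitrary $m_n\ge1$, with error estimates (Theorems 3.1 and 3.2).
2. We show that a Cesàro mean of length $m$ acts by dividing the parameter of Browder's curve by about $m/2$. This holds for (1.1) with any parameters, up to an error $O(\sqrt{t_n})$ (Theorem 3.1). For monotone, slowly varying parameters it gives an upper estimate for (1.2) and (1.3) (Theorem 3.3).
3. Under an error bound, we prove matching worst-case lower estimates. We also determine the limit of what the explicit schemes can achieve under a Hölder error bound (Theorems 3.4 and 3.5, Corollary 3.6).

Several tools are borrowed. The approximating curve, and the idea of following it, are due to Browder [17] and Halpern [18]; Kirk [9] treated the curve in CAT(0) spaces. The reduction to the constant anchor $f(z)$ is Suzuki's [19]. Lower estimates by revealing one coordinate at a time go back to Nemirovsky and Yudin [20], and were used for fixed point problems in [15]. Our main step is the comparison of Cesàro means with the curve in Lemmas 2.6 and 2.7.

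## 2. Preliminaries

The following facts are standard.

**Lemma 2.1** (see [21, 22]). *For points of $X$ and $t\in[0,1]$,*
$$d^2(x,tp\oplus(1-t)q)\le t\,d^2(x,p)+(1-t)d^2(x,q)-t(1-t)d^2(p,q), \tag{2.1}$$
$$|d^2(x,p)-d^2(x,q)-d^2(y,p)+d^2(y,q)|\le2d(x,y)d(p,q), \tag{2.2}$$
$$d^2(x,w)\le\operatorname{av}_jd^2(x,p_j)-\operatorname{av}_jd^2(w,p_j),\qquad w=\operatorname{bar}_jp_j. \tag{2.3}$$
*The metric is jointly convex along geodesics, and $d(\operatorname{bar}p_j,\operatorname{bar}q_j)\le\operatorname{av}d(p_j,q_j)$. Closed convex sets contain the barycenters of their finite families. The projection $Q$ onto a nonempty closed convex set is nonexpansive, and for $p$ in that set,*
$$d^2(x,Qx)+d^2(Qx,p)\le d^2(x,p). \tag{2.4}$$
*The fixed point set of a nonexpansive self-mapping of a closed convex set is closed and convex.*

We put $(Y,U)=(C,PT)$ when discussing (1.1) or (1.2), and $(Y,U)=(X,TP)$ when discussing (1.3). In both cases $U:Y\to Y$ is nonexpansive.

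**Lemma 2.2.** *The fixed point set of $U$ is $F$.*

*Proof.* Clearly $U$ fixes every $p\in F$. If $x=PTx$, then (2.4) gives $d^2(Tx,x)+d^2(x,p)\le d^2(Tx,p)\le d^2(x,p)$, so $Tx=x$. If $x=TPx$, then $d^2(x,p)\le d^2(Px,p)\le d^2(x,p)-d^2(x,Px)$, so $x=Px=Tx$. □

Put $u=f(z)$ and $r=d(u,z)$, so that $z=P_Fu$. Fix $R>0$ with $R\ge r/(1-\rho)$, and, for the explicit schemes, $R\ge d(y_1,z)$. The mappings $f,P,T$ do not lead out of the closed ball of radius $R$ about $z$. Hence $d(y_n,z)\le R$ for all $n$.

Define
$$h_{v,b}(x)=d^2(x,v)-d^2(x,b)-d^2(v,b),\qquad h_b=h_{u,b}.$$
In a Hilbert space, $h_{v,b}(x)=2\langle x-b,b-v\rangle$. By (2.2), the function $h_{v,b}$ is $2d(v,b)$-Lipschitz. Inequality (2.1) can be rewritten as
$$d^2(tu\oplus(1-t)x,b)\le t^2d^2(u,b)+(1-t)^2d^2(x,b)-t(1-t)h_b(x). \tag{2.5}$$

For $v\in Y$ and $s>0$, let $b(v,s)$ be the unique solution in $Y$ of
$$b=\tfrac{s}{1+s}v\oplus\tfrac1{1+s}Ub .$$

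**Lemma 2.3.** *Let $b=b(v,s)$. Then $d(b,Ub)=s\,d(v,b)$, and*
$$d^2(x,b)\le d^2(x,Ub)-d^2(b,Ub)+s\,h_{v,b}(x),\qquad x\in X, \tag{2.6}$$
$$d^2(Ux,b)\le d^2(x,b)+s\,h_{v,b}(Ux),\qquad x\in Y. \tag{2.7}$$
*In particular, $d^2(z,b)+d^2(v,b)\le d^2(v,z)$.*

*Proof.* The point $b$ lies on $[v,Ub]$, and $d(v,Ub)=(1+s)d(v,b)$. This gives the identity. Multiplying (2.1) by $1+s$, we get
$$(1+s)d^2(x,b)\le s\,d^2(x,v)+d^2(x,Ub)-s(1+s)d^2(v,b),$$
which is (2.6). Apply (2.6) at $Ux$ to obtain (2.7). For the last assertion, take $x=z$ in (2.7). □

*Browder's curve* is $b_s=b(u,s)$, and we put $g(s)=r^2-d^2(u,b_s)$.

**Lemma 2.4.** *The function $g$ is nondecreasing, $g(0+)=0$, and*
$$d^2(b_s,z)\le g(s)\le r^2,\qquad d^2(b_s,C)\le s\,g(s), \tag{2.8}$$
$$d^2(b_s,b_{s'})\le\frac{s-s'}{s+s'}\,\big(g(s)-g(s')\big). \tag{2.9}$$

*Proof.* The first part of (2.8) follows from Lemma 2.3. The second is trivial if $Y=C$. If $U=TP$ and $b=b_s$, then (2.4) and (2.6) give
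$$d^2(b,Pb)\le d^2(b,z)-d^2(Pb,z)\le d^2(b,z)-d^2(Ub,z)\le s\,h_b(z)\le s\,g(s).$$

Let $b=b_s$ and $b'=b_{s'}$. Add (2.6) for $b$ at $x=b'$ to (2.6) for $b'$ at $x=b$. By (2.2), the four terms containing $U$ have sum at most $2d(b,b')d(Ub,Ub')\le2d^2(b,b')$. Therefore $s\,h_b(b')+s'h_{b'}(b)\ge0$, which is (2.9).

It follows that $g$ is nondecreasing and that $b_s$ is Cauchy as $s\to0$. Since $d(b_s,Ub_s)\le rs$, the limit belongs to $F$. Its distance from $u$ is at most $r$, so it is $z$. Thus $g(0+)=0$. □

The next functions measure how much approximate fixed points can violate the variational inequality:
$$\Gamma(\varepsilon)=\sup\{-h_z(x):x\in Y,\ d(x,z)\le R,\ d(x,Ux)\le\varepsilon\},$$
$$\Gamma^*(\tau)=\sup_{\varepsilon\ge0}\{\Gamma(\varepsilon)-\varepsilon^2/\tau\}\quad(\tau>0),\qquad\Gamma^*(0)=0 .$$

*Definition.* A *gauge* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(\varepsilon)\ge\varepsilon$. We say that $T$ satisfies the *error bound* $\omega$ if
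$$d(x,F)\le\omega\big(d(x,PTx)\big)\qquad\text{whenever }x\in C,\ d(x,z)\le R. \tag{2.10}$$
The *Hölder gauges* are $\omega(\varepsilon)=\varepsilon+\kappa\varepsilon^\gamma$, where $\kappa>0$ and $0<\gamma\le1$.

Both $\omega$ and $\omega_0(\varepsilon)=\omega(\varepsilon)-\varepsilon$ are concave and nonnegative on $[0,\infty)$, hence nondecreasing. Also, $\omega(\lambda\varepsilon)\le\lambda\omega(\varepsilon)$ for $\lambda\ge1$.

**Lemma 2.5.** *We have $\Gamma(0+)=\Gamma^*(0+)=0$ and $g(s)\le\Gamma(rs)$. If (2.10) holds, then $\Gamma\le4r\omega$.*

*Proof.* Since $h_z(z)=0$, we have $0\le\Gamma\le2rR$. Let $x$ be as in the definition of $\Gamma(\varepsilon)$, and let $b=b_s$. By (2.7), $-h_b(Ux)\le4R\varepsilon/s$. By (2.8),
$$h_b(Ux)-h_z(Ux)=d^2(Ux,z)-d^2(Ux,b)+g(s)\le3R\sqrt{g(s)}.$$
Hence $\Gamma(\varepsilon)\le2R\varepsilon+4R\varepsilon/s+3R\sqrt{g(s)}$. Letting first $\varepsilon\to0$ and then $s\to0$ gives $\Gamma(0+)=0$. As $\Gamma$ is bounded, $\Gamma^*(0+)=0$ as well. Moreover, $g(s)\le-h_z(b_s)\le\Gamma(rs)$.

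Assume (2.10). If $U=PT$, then $d(x,F)\le\omega(\varepsilon)$. If $U=TP$, then $d(Px,PTPx)\le\varepsilon$, and so
$$d(x,F)\le\varepsilon+d(Ux,F)\le\varepsilon+d(Px,F)\le2\omega(\varepsilon).$$
Finally, $h_z$ is $2r$-Lipschitz, and it is nonnegative on $F$ by (2.4). □

**Lemma 2.6.** *Let $x,w\in Y$, $m\ge1$, and $\xi_j=U^jx$. Let $J$ be $\{0,\dots,m\}$ or $\{1,\dots,m\}$, and put $\mu=\operatorname{av}_{j\in J}j$ and $V=\operatorname{av}_{j\in J}d^2(\xi_j,w)$.*

(i) *For $s>0$ and $b=b_s$,*
$$\operatorname{av}_{j\in J}d^2(\xi_j,b)\le d^2(x,b)+s\mu\big(h_b(w)+4r\sqrt V\big).$$

(ii) *If $J=\{0,\dots,m\}$, then $c=b(w,1/m)$ satisfies*
$$d(c,w)\le13\sqrt V,\qquad d(c,Uc)\le13\sqrt V/m,\qquad d(c,z)\le d(w,z).$$

*Proof.* (i) Iterating (2.7) and averaging, we find
$$\operatorname{av}_{j\in J}d^2(\xi_j,b)\le d^2(x,b)+s\sum_{i=1}^mq_ih_b(\xi_i),\qquad q_i=\frac{m+1-i}{|J|}.$$
Here $\sum q_i=\mu$ and $q_i\le2\mu/|J|$. Now use $h_b(\xi_i)\le h_b(w)+2r\,d(\xi_i,w)$ and the Cauchy–Schwarz inequality.

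(ii) Put $\delta=d(c,w)$, $v_j=d(\xi_j,w)$, and $D_j=d^2(\xi_j,c)$. By the triangle inequality and (2.7),
$$2\delta(\delta-v_j)\le\delta^2+D_j-v_j^2\le m(D_{j-1}-D_j),\qquad1\le j\le m.$$
Multiply by $j(m+1-j)$ and sum over $j$. These weights are at most $m^2$, and their sum is at least $m^2(m+1)/6$. Summation by parts turns the right side into
$$m\sum_{j=0}^m(m-2j)(D_j-\delta^2)\le m^2(m+1)(2\delta\sqrt V+V).$$
Thus $\delta^2/3-2\delta\sqrt V\le2\delta\sqrt V+V$, which implies $\delta\le13\sqrt V$. The other assertions follow from Lemma 2.3. □

Given $x\in C$, $\alpha$, and $m$, let $x^+$ be the result of one step of (1.2) or (1.3) from $x$, with $f(x)$ replaced by $u$. By Lemma 2.1,
$$d(y_{n+1},y_n^+)\le\alpha_n\rho\,d(y_n,z). \tag{2.11}$$

**Lemma 2.7.** *Let $x\in C$, $d(x,z)\le R$, $0\le\alpha\le1/2$, and $\xi_j=U^jx$ for $0\le j\le m$. There is $w\in C$ with $d(w,z)\le R$ such that, with $V=\operatorname{av}d^2(\xi_j,w)$,*
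$$d^2(x^+,b)\le(1-\alpha)^2\operatorname{av}d^2(\xi_j,b)-\alpha(1-\alpha)h_b(w)-\frac V8+27\alpha^2R^2+2d^2(b,C) \tag{2.12}$$
*for every $b\in X$ with $d(u,b)\le r$.*

*Proof.* For (1.2), take $w=\operatorname{bar}\xi_j$ and combine (2.5) with (2.3).

For (1.3), put $p_j=\alpha u\oplus(1-\alpha)\xi_j$ and $w=x^+=\operatorname{bar}Pp_j$. By (2.2) and (2.4),
$$\begin{aligned}d^2(Pp_j,b)-d^2(p_j,b)&\le d^2(Pp_j,Pb)-d^2(p_j,Pb)+2d(p_j,Pp_j)d(b,C)\\&\le-\tfrac12d^2(p_j,Pp_j)+2d^2(b,C).\end{aligned}$$
Since $d(\xi_j,p_j)\le2\alpha R$, the triangle and Cauchy–Schwarz inequalities give
$$\tfrac16d^2(\xi_j,w)\le\tfrac43\alpha^2R^2+\tfrac12d^2(p_j,Pp_j)+d^2(Pp_j,w).$$
Together with (2.3), these estimates yield
$$d^2(x^+,b)\le\operatorname{av}d^2(p_j,b)-\tfrac16V+\tfrac43\alpha^2R^2+2d^2(b,C).$$
Apply (2.5) to each $p_j$. Then use $-\operatorname{av}h_b(\xi_j)\le-h_b(w)+2r\sqrt V$ and $2\alpha r\sqrt V\le V/24+24\alpha^2r^2$. □

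To pass from $y_n^+$ to $y_{n+1}$ we shall use an elementary inequality. Suppose that $0\le\alpha\le1/2$, $0\le e\le2R$, $E\ge0$, and $A^2\le(1-\alpha)^2e^2+E$. Then
$$(A+\alpha\rho e)^2\le(1+\alpha\rho)(A^2+\alpha\rho e^2)\le\big(1-2(1-\rho)\alpha\big)e^2+4\alpha^2R^2+2E. \tag{2.13}$$

The last lemma supplies the examples for all our lower estimates. For a gauge $\omega$, put $c_\omega=1/\big(8(1+\omega(1))^2\big)$.

**Lemma 2.8.** *Let $\omega$ be a gauge and $L\ge1$ an integer. Put*
$$D=2L,\qquad k=D\,\omega(1/D)\ge1,\qquad a=\sqrt k/(k+D).$$
*Give $\mathbb R^{1+D}$ the Euclidean norm $\|p\|^2=kp_0^2+\sum_{i=1}^Dp_i^2$. Let $u=(k^{-1/2},0,\dots,0)$ and $M=\{p:a\ge p_1\ge\dots\ge p_D\ge0\}$. There is a nonexpansive $T:\mathbb R^{1+D}\to M$ with the following properties.*

(i) *The point $z=P_Fu$ is $(a,\dots,a)$, and $\|u-z\|\le1$.*

(ii) *For all $p$, $d(Tp,F)\le\omega_0(\|p-Tp\|)$. Hence (2.10) holds globally, and $T^2=T$ when $\omega(\varepsilon)\equiv\varepsilon$.*

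(iii) *If $p\in M$, then $(Tp)_{i+1}\le p_i$ for $1\le i<D$. If $p$ is arbitrary, $\nu\ge0$, and $p_i=0$ for all $i>\nu$, then $(Tp)_i=0$ for all $i>\nu+1$.*

(iv) *If $p_i\le a/2$ for all $i>L$, then $\|p-z\|^2\ge c_\omega\,\omega(1/(2L))$.*

*Proof.* Let $\Pi$ truncate every coordinate to $[0,a]$ and then sort coordinates $1,\dots,D$ in nonincreasing order. By the rearrangement inequality, $\Pi$ is a nonexpansive retraction onto $M_0=\{p\in M:0\le p_0\le a\}$. Define
$$\delta(p)=\max\{p_0-p_D,0\},\qquad Gp=p+\delta(p)(-1/k,0,\dots,0,1),\qquad T=\Pi G\Pi.$$
Write $\Delta$ for the difference of values at $p$ and $p'$. Since $\Delta\delta\cdot\Delta(p_0-p_D)\ge(\Delta\delta)^2$,
$$\|Gp-Gp'\|^2-\|p-p'\|^2=-2\Delta\delta\cdot\Delta(p_0-p_D)+(1+1/k)(\Delta\delta)^2\le0 .$$
Thus $T$ is nonexpansive.

For $q\in M_0$, the mapping $T$ lowers $q_0$ by $\delta(q)/k$, replaces $q_D$ by $\max\{q_0,q_D\}$, and sorts. This proves (iii). It also shows that $F=\{q\in M_0:q_0\le q_D\}$ and that $\delta(Tq)\le(1-1/k)\delta(q)$.

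For $z=(a,\dots,a)$ and $q\in F$, we have $\langle u-z,q-z\rangle=a\sum_{i=1}^D(q_0-q_i)\le0$. Hence $z=P_Fu$. Since $0\in F$, we obtain $\|u-z\|\le\|u\|=1$.

For (ii), put $\varepsilon=\|p-Tp\|$ and $q=\Pi p$. Then $Tq=Tp$ and $\|q-Tq\|=\|\Pi p-\Pi Tp\|\le\varepsilon$. Therefore $\delta(q)\le\min\{\sqrt k\,\varepsilon,a\}$. Lowering the zeroth coordinate of $Tq$ by $\delta(Tq)$ produces a point of $F$, so
$$d(Tp,F)\le\sqrt k\,\delta(Tq)\le(k-1)\min\{\varepsilon,1/D\}=\omega_0(1/D)\min\{D\varepsilon,1\}\le\omega_0(\varepsilon).$$

Finally, under the hypothesis of (iv),
$$\|p-z\|^2\ge\frac{La^2}4=\frac{\omega(1/D)}{8(1+\omega(1/D))^2}\ge c_\omega\,\omega(1/D).\qquad\square$$

## 3. Main results

The standing assumptions on $X,C,T,f$ remain in force. No error bound is assumed in Theorems 3.1–3.3.

**Theorem 3.1.** *Let $x_n$ be defined by (1.1), and put $s_n=2t_n/\big((1-t_n)(m_n+1)\big)$. Then*
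$$d(x_n,b_{s_n})\le\rho\,d(x_n,z)+r\sqrt{5t_n}. \tag{3.1}$$
*Consequently,*
$$\frac{d(b_{s_n},z)-r\sqrt{5t_n}}{1+\rho}\le d(x_n,z)\le\frac{d(b_{s_n},z)+r\sqrt{5t_n}}{1-\rho}. \tag{3.2}$$
*In particular, if $t_n\to0$, then $x_n\to z$, whatever the integers $m_n\ge1$.*

*Proof.* We omit the index of $t_n,m_n,s_n$, and put $b=b_s$ and $\tau=t/(1-t)$. For $x\in C$, let $w=\operatorname{bar}_{1\le j\le m}U^jx$ and $\Phi x=tu\oplus(1-t)w$. In Lemma 2.6(i) we have $s\mu=\tau$. Combining that lemma with (2.3) gives
$$d^2(w,b)\le d^2(x,b)+\tau h_b(w)+4r\tau\sqrt V-V\le d^2(x,b)+\tau h_b(w)+4r^2\tau^2 .$$
Insert this in (2.5). The terms containing $h_b(w)$ cancel, leaving
$$d^2(\Phi x,b)\le(1-t)^2d^2(x,b)+5t^2r^2 .$$
The fixed point $\bar x$ of the contraction $\Phi$ therefore satisfies $d^2(\bar x,b)\le5tr^2$.

Also, $d(x_n,\bar x)\le t\rho\,d(x_n,z)+(1-t)d(x_n,\bar x)$, so $d(x_n,\bar x)\le\rho\,d(x_n,z)$. This proves (3.1). The triangle inequality gives (3.2), and convergence follows from Lemma 2.4. □

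**Theorem 3.2.** *Let $\{y_n\}$ be defined by (1.2) or (1.3). There is an absolute constant $K$ such that, whenever $\alpha_n\le1/2$,*
$$d^2(y_{n+1},z)\le\big(1-2(1-\rho)\alpha_n\big)d^2(y_n,z)+K\alpha_n\Big\{R^2\alpha_n+\Gamma^*\Big(\frac{K\alpha_n}{m_n^2}\Big)\Big\}. \tag{3.3}$$
*In particular, if $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $y_n\to z$, whatever the integers $m_n\ge1$.*

*Proof.* The case $\alpha_n=0$ is clear. Otherwise, write $x=y_n$, $\alpha=\alpha_n$, and $m=m_n$. Take $w$ and $V$ from Lemma 2.7, and put $\varepsilon=13\sqrt V/m$. Lemma 2.6(ii) and the Lipschitz property of $h_z$ show that
$$-h_z(w)\le\Gamma(\varepsilon)+26r\sqrt V .$$
We have $26\alpha r\sqrt V\le V/16+2704\alpha^2r^2$ and $V/16=m^2\varepsilon^2/2704$. Hence (2.12), with $b=z$, gives
$$d^2(x^+,z)\le(1-\alpha)^2d^2(x,z)+2731\alpha^2R^2+\alpha\,\Gamma^*(2704\alpha/m^2).$$
Now (2.11) and (2.13) yield (3.3).

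If $\alpha_n\to0$, the expression in braces tends to zero by Lemma 2.5. For any $\eta>0$ we then have, for all large $n$,
$$d^2(y_{n+1},z)-\eta\le\big(1-2(1-\rho)\alpha_n\big)\big(d^2(y_n,z)-\eta\big).$$
Since $\sum\alpha_n=\infty$, it follows that $\limsup d^2(y_n,z)\le\eta$. □

Theorems 3.1 and 3.2 contain Theorem 1.1. Under a Hölder error bound, Lemma 2.5 gives $\Gamma^*(\tau)=O(\tau^{\gamma/(2-\gamma)})$ as $\tau\to0$. Thus (3.3) provides a rate for every admissible sequence $\{\alpha_n\}$. For regular parameters we can follow Browder's curve and obtain the sharp rate.

**Theorem 3.3.** *Let $\{y_n\}$ be defined by (1.2) or (1.3). Suppose that $\{\alpha_n\}\subset(0,1/2]$ is nonincreasing and $\{m_n\}$ is nondecreasing. Suppose also that, for some $\lambda\ge0$, the numbers $\sigma_n=\alpha_n/m_n$ satisfy*
$$\sigma_n\le(1+\lambda\alpha_n)\sigma_{n+1},\qquad n\ge1. \tag{3.4}$$
*Put $s_n=2\sigma_n/(1-\alpha_n)$. Let $\{\varphi_n\}$ satisfy*
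$$\varphi_n\ge R^2\alpha_n+g(s_n)\quad(n\ge1),\qquad\varphi_n\le(1+\lambda'\alpha_n)\varphi_{n+1}\quad(n\ge n_0), \tag{3.5}$$
*where $0\le\lambda'<2(1-\rho)$. Then $d^2(y_n,z)\le K\varphi_n$ for all $n$, where $K$ depends only on $\rho,\lambda,\lambda'$, and $\alpha_{n_0}$.*

*Proof.* The letters $K_i$ denote constants depending only on $\rho,\lambda,\lambda'$. Put
$$g_n=g(s_n),\qquad e_n=d(y_n,b_{s_n})\le2R,\qquad\delta_n=d(b_{s_n},b_{s_{n+1}}).$$

We first estimate one step. Use (2.12) with $b=b_{s_n}$, and apply Lemma 2.6(i) with $\mu=m_n/2$. Since $s_n\mu=\alpha_n/(1-\alpha_n)$, the terms containing $h_b(w)$ cancel. Moreover, $4\alpha_nr\sqrt V\le V/8+32\alpha_n^2r^2$, and $d^2(b,C)\le4\alpha_ng_n$ by (2.8). Thus $A_n=d(y_n^+,b_{s_n})$ satisfies
$$A_n^2\le(1-\alpha_n)^2e_n^2+59\alpha_n^2R^2+8\alpha_ng_n. \tag{3.6}$$

Next we estimate the motion of the curve. The sequence $\{s_n\}$ is nonincreasing. Since $\alpha(1-\alpha)$ increases on $[0,1/2]$,
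$$\frac{1-\alpha_{n+1}}{1-\alpha_n}\le\frac{\alpha_n}{\alpha_{n+1}}\le\frac{\sigma_n}{\sigma_{n+1}}.$$
Hence $s_n/s_{n+1}\le(1+\lambda\alpha_n)^2$. Using $(s-s')/(s+s')\le\frac12\log(s/s')$ for $s\ge s'$, we deduce from (2.9) that
$$\delta_n^2\le\lambda\alpha_n(g_n-g_{n+1}). \tag{3.7}$$

By (2.11) and $d(y_n,z)\le e_n+\sqrt{g_n}$,
$$e_{n+1}\le(A_n+\alpha_n\rho e_n)+(\alpha_n\sqrt{g_n}+\delta_n).$$
Put $\eta=(1-\rho)-\lambda'/2\in(0,1]$ and $\theta=\lambda'+\eta=2(1-\rho)-\eta$. Square the last inequality using
$$(p+q)^2\le(1+\eta\alpha_n)p^2+\frac{2q^2}{\eta\alpha_n}.$$
Then (2.13), (3.6), and (3.7) give
$$e_{n+1}^2\le(1-\theta\alpha_n)e_n^2+K_1\alpha_n\varphi_n+\frac{4\lambda}\eta(g_n-g_{n+1}).$$
Set $W_n=e_n^2+(1+4\lambda/\eta)g_n$. Since $g_{n+1}\le g_n\le\varphi_n$, we obtain
$$W_{n+1}\le(1-\theta\alpha_n)W_n+K_2\alpha_n\varphi_n .$$

For $n\ge n_0$, condition (3.5) now implies
$$\frac{W_{n+1}}{\varphi_{n+1}}\le(1-\eta\alpha_n)\frac{W_n}{\varphi_n}+2K_2\alpha_n .$$
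For $n\le n_0$, we have $W_n\le K_3R^2\le K_3\varphi_n/\alpha_{n_0}$. By induction, $W_n/\varphi_n\le\max\{K_3/\alpha_{n_0},2K_2/\eta\}$ for all $n$. Finally, $d^2(y_n,z)\le2W_n$. □

We turn to optimality. Fix $\rho$ and a gauge $\omega$. Let $\mathcal P$ be the class of all data $(X,C,T,f,y_1)$ that satisfy the standing assumptions, the bounds $r\le1$ and $d(y_1,z)\le1$, and (2.10) with $R=1/(1-\rho)$. For given parameter sequences, put
$$\mathcal I_n=\sup_{\mathcal P}d^2(x_n,z),\qquad\mathcal E_n=\sup_{\mathcal P}d^2(y_n,z).$$
Here $\mathcal E_n$ may refer to either explicit scheme. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants independent of $n$.

**Theorem 3.4.**

(a) *For arbitrary $t_n\in(0,1/2]$ and $m_n\ge1$,*
$$\mathcal I_n\asymp t_n+\omega(t_n/m_n).$$

(b) *Let $\{\alpha_n\}\subset(0,1/2]$ be nonincreasing and $\{m_n\}$ nondecreasing. If $\limsup\alpha_n^{-1}(\sigma_n/\sigma_{n+1}-1)<2(1-\rho)$, then*
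$$\mathcal E_n\asymp\alpha_n+\omega(\alpha_n/m_n).$$
*The lower estimate does not need the limsup condition.*

(c) *For arbitrary $\alpha_n\in[0,1]$ and $m_n\ge1$,*
$$\mathcal E_{n+1}\ge\frac{c_\omega}4\Big\{\frac1n+\omega\Big(\frac1{m_1+\dots+m_n}\Big)\Big\}.$$

*All lower estimates are realized in Euclidean spaces, with $C=X$ and $f$ constant.*

*Proof.* On $\mathcal P$, Lemma 2.5 gives $g(s)\le4\omega(s)$. The upper estimate in (a) follows from (3.2) and (2.8), because $s_n\le4t_n/m_n$.

For (b), we have $g(s_n)\le16\omega(\sigma_n)$. Put $\varphi_n=(R^2+16)(\alpha_n+\omega(\sigma_n))$. Concavity of $\omega$ and monotonicity of $\{m_n\}$ give $\varphi_n/\varphi_{n+1}\le\sigma_n/\sigma_{n+1}$. Hence Theorem 3.3 applies.

For the lower estimates, take $T$ from Lemma 2.8, with $C=X=\mathbb R^{1+D}$, $f\equiv u$, and $y_1=u$. These data belong to $\mathcal P$. The schemes (1.2) and (1.3) coincide, and all $x_l$ and $y_l$ lie in the convex set $M$. By Lemma 2.8(iii),
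$$(T^jp)_{i+m}\le p_i\qquad(p\in M,\ 0\le j\le m,\ 1\le i\le D-m). \tag{3.8}$$

For (b), fix $n$, write $\alpha=\alpha_n$ and $m=m_n$, and choose $L=\ell m$ with $\ell=\lceil1/\alpha\rceil$. For $l<n$ we have $\alpha_l\ge\alpha$ and $m_l\le m$. Thus (3.8) gives
$$(y_{l+1})_{i+m}\le(1-\alpha)(y_l)_i .$$
Induction on $l$ shows that $(y_l)_{1+\nu m}\le(1-\alpha)^\nu a$ for $l\le n$ and $0\le\nu\le\ell$. In particular, $(y_n)_i\le a/2$ for $i>L$. Since $L\le2m/\alpha$, Lemma 2.8(iv) yields
$$\mathcal E_n\ge\tfrac14c_\omega\,\omega(\alpha/m).$$

Now repeat the construction with the gauge $\varepsilon\mapsto\varepsilon$. The data still belong to $\mathcal P$, and $T^2=T$. Hence $(T^jp)_{i+1}\le p_i$ for every $j\ge0$. The same argument, with $1$ in place of $m$, gives $\mathcal E_n\ge c_\omega\alpha/4$. This proves (b).

For (a), inequality (3.8) gives $(x_n)_{i+m_n}\le(1-t_n)(x_n)_i$. In the idempotent case the same holds with $1$ in place of $m_n$. We conclude as before.

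For (c), Lemma 2.8(iii) shows that $(y_{n+1})_i=0$ for $i>m_1+\dots+m_n$. In the idempotent case, $(y_{n+1})_i=0$ for $i>n$. Apply Lemma 2.8(iv) with $L=m_1+\dots+m_n$ and with $L=n$, respectively, and average the two estimates. □

To compare the schemes with other methods, we apply the resisting oracle argument of [20] to the same example. A *deterministic method with $N$ evaluations* chooses points $v_1,\dots,v_N$ and an output $v_{N+1}$. Each choice may depend on $u$, on $\omega$, and on the values of $T$ at the earlier points.

**Theorem 3.5.** *Let $C=X=\ell^2$ and $f\equiv y_1=u$, where $\|u\|=1$. For every gauge $\omega$ and every deterministic method with $N\ge1$ evaluations, there is a mapping for which the data belong to $\mathcal P$ and*
$$\|v_{N+1}-z\|^2\ge\tfrac12c_\omega\,\omega(1/N).$$

*Proof.* Take $T$ from Lemma 2.8 with $L=N$. For orthonormal vectors $e_1,\dots,e_D$ orthogonal to $u$, define the linear isometry
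$$Ep=\sqrt k\,p_0u+\sum_{i=1}^Dp_ie_i,$$
and put $\widetilde T=ETE^*$. This mapping is nonexpansive and has fixed point set $E(F)$. The projection of $u$ onto that set is $E(a,\dots,a)$. If $\varepsilon=\|v-\widetilde Tv\|$, then $\|E^*v-TE^*v\|\le\varepsilon$. Lemma 2.8(ii) therefore gives $d(v,E(F))\le\varepsilon+\omega_0(\varepsilon)=\omega(\varepsilon)$. So the data belong to $\mathcal P$.

We choose the vectors $e_i$ while the method runs. Once $v_i$ is known, for $i\le N$, choose $e_i$ orthogonal to $u$, to $e_1,\dots,e_{i-1}$, and to $v_1,\dots,v_i$. All later vectors will also be orthogonal to $v_i$, so $(E^*v_i)_l=0$ for $l\ge i$. By Lemma 2.8(iii), $\widetilde Tv_i$ is determined by $e_1,\dots,e_i$ and can be returned to the method.

At the end, complete the orthonormal family with $e_{N+1},\dots,e_{2N}$ orthogonal to $u,v_1,\dots,v_{N+1}$. Lemma 2.8(iv), applied to $E^*v_{N+1}$, gives the estimate. □

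For the original schemes we obtain the following conclusion.

**Corollary 3.6.** *Let $\omega$ be a Hölder gauge with exponent $\gamma$, and let $m_n=n$. Let $\alpha_n=A(n+n_1)^{-\beta}\le1/2$, where $A>0$, $n_1\ge0$, and $0<\beta\le1$. If $\beta=1$, assume $2A(1-\rho)>1$. Then, for both (1.2) and (1.3),*
$$\sup_{\mathcal P}d(y_n,z)\asymp n^{-\frac12\min\{\beta,\,(1+\beta)\gamma\}}. \tag{3.9}$$
*For $\beta=1$ the order is $n^{-\min\{1/2,\gamma\}}$, and no sequence $\{\alpha_n\}\subset[0,1]$ gives a smaller order. As a function of the number of evaluations of $T$, this order is optimal among deterministic methods if and only if $\gamma\le1/2$.*

*Proof.* Put $\nu=\min\{\beta,(1+\beta)\gamma\}\le1$. Then $\alpha_n+\omega(\sigma_n)\asymp n^{-\nu}$, and (3.4) holds for some $\lambda$. Let $\varphi_n$ be a sufficiently large multiple of $n^{-\nu}$. The quantity $\alpha_n^{-1}(\varphi_n/\varphi_{n+1}-1)$ tends to $0$ if $\beta<1$, and to $\nu/A<2(1-\rho)$ if $\beta=1$. Theorem 3.3 gives the upper estimate in (3.9), and Theorem 3.4(b) gives the lower one.

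Theorem 3.4(c) shows that $\mathcal E_n$ is at least a constant times $n^{-1}+n^{-2\gamma}$ for every parameter sequence.

After $n$ steps, $T$ has been evaluated $N=n(n+1)/2$ times. For $\beta=1$, the worst-case error thus has order $N^{-\min\{1/4,\gamma/2\}}$. If $\gamma\le1/2$, this matches Theorem 3.5. If $\gamma>1/2$, take the same $\alpha_n$ with $m_n\equiv1$. Theorem 3.3, with $\varphi_n$ a multiple of $n^{-\gamma}$, then gives the smaller order $N^{-\gamma/2}$. □

*Remark 3.7.* The examples in Theorem 3.4 depend on $n$, and their dimension is not bounded. We do not claim sharpness in a fixed dimension, nor sharpness of (3.3) for irregular parameter sequences. Theorem 3.5 does not cover randomized methods. The Banach space settings of [6–8] and the operators in [16] that fail to be nonexpansive are outside the scope of this paper.
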